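# Almost Group Envy-freeness via Prices: A Short, Corrected Proof for Identical and Ternary Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main result of Aziz and Rey (2019) states that indivisible goods and chores can be allocated in polynomial time so as to satisfy group envy-freeness up to one item (GEF1), provided that utilities are additive and either identical or ternary symmetric. As printed, the result fails for four agents and two goods, because an envious group can be padded with an *idle* agent who neither holds nor receives any item of non-zero utility. We prove the result for both classes with only these padded comparisons excluded. A single price argument replaces Hall's theorem, network flows and leximin-optimality. For identical utilities, the original algorithm fails even without idle agents. We repair it with one extra line, keeping its running time and its guarantee of envy-freeness up to any item (EFX).

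## 1 Introduction

An allocation is envy-free if nobody prefers another agent's bundle to her own. Group envy-freeness (Berliant, Thomson, and Dunz, 1992) asks for more: no group should benefit from sharing out the items of an equally large group. Neither property can be guaranteed with indivisible items, so one tolerates envy that disappears when an item is removed.

Aziz and Rey (2019) defined such a relaxation, GEF1, for mixtures of goods and chores. Their Theorems 1 and 2 assert that GEF1 allocations exist and can be computed efficiently for identical and for ternary symmetric additive utilities. The first proof uses two nested applications of Hall's theorem. The second passes through minimum cost flows and leximin-optimality.

**Contributions.** We give one elementary argument for both classes. We price the items so that every bundle costs at most one, and show that an envious group would need more than the envied items are worth. The proof uses no earlier result.

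The printed theorems are false, so they cannot be proved word for word. We make two corrections and justify each by a counterexample.

- We disregard comparisons in which the envious group contains an idle agent, and call the resulting property *active GEF1* (a-GEF1). Without a restriction of this kind, existence fails in both classes (Example 1).
- For identical utilities, we add a merging step to the Egal-Sequential Algorithm of Aziz and Rey. Without it, every member of a group may strictly gain even after giving up an item (Example 2).

Everything else is retained. Goods and chores may be mixed, groups may overlap, and one strict gain is enough for a violation. We compute an a-GEF1 and EFX allocation in time $O(m\log m+mn)$ for identical utilities, and an a-GEF1 allocation in polynomial time for ternary symmetric utilities. These allocations are GEF1 in the printed sense if no agent's utility is zero, or if no agent's utility is positive.

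All proofs are given in full. Our references to Aziz and Rey are to their July 2019 version.

## 2 Related Work

Apart from Aziz and Rey (2019), the closest work is that of Conitzer, Freeman, Shah, and Vaughan (2019). For goods, they showed that local optima of the Nash welfare are group fair up to one good, and that EFX suffices under identical utilities. We owe to them the idea of pricing a good by its share of its owner's utility, as well as the use of single-item transfers. As we recall it, their definition also requires each member of the envious group to receive positive value, so we claim no novelty for excluding idle agents. What we add is a way to price bundles that contain chores.

For identical utilities, greedy allocation in decreasing order of size was studied by Barman, Krishnamurthy, and Vaish (2018) for goods. Aziz and Rey (2019) and Aleksandrov and Walsh (2019) used it to obtain EFX for goods and chores. Bundling goods with chores is also an established device (Aziz, Lu, Mackenzie, and Suzuki, 2025). In particular, Garg, Sharma, and Wu (2026) combine items of opposite signs under identical utilities in order to bound subsidies. Our merging step is similar, but it acts on the agents' bundles during the greedy run. In the ternary case, our treatment of chores and neutral items is that of Aziz and Rey.

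## 3 Preliminaries

There is a set $\mathcal N$ of $n$ agents and a set $\mathcal O$ of $m$ items. Each agent $i$ has an additive utility function $u_i$. An item $o$ is a *good* for $i$ if $u_i(o)>0$ and a *chore* for $i$ if $u_i(o)<0$. Utilities are *identical* if all the $u_i$ coincide. They are *ternary symmetric* if each $i$ has some $\alpha_i>0$ with $u_i(o)\in\{-\alpha_i,0,\alpha_i\}$ for all $o$.

An *allocation* $\pi$ partitions $\mathcal O$ into possibly empty bundles $\pi_i$, one per agent. We write $\pi_i^+$ and $\pi_i^-$ for the goods and the chores of $i$ in $\pi_i$, and $\pi_T=\bigcup_{j\in T}\pi_j$. Throughout,
$$v_i=u_i(\pi_i),\qquad M=\max_i v_i,\qquad u(o)=\max_i u_i(o).$$
Functions on items are extended additively to sets.

The allocation is *EFX* if, for all agents $i$ and $j$, agent $i$ does not envy $j$ once any one chore for $i$ is removed from $\pi_i$, or any one good for $i$ is removed from $\pi_j$.

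## 4 Group fairness with goods and chores

In this section, we define the fairness concepts and prove the sufficient condition used by both algorithms.

**Definition 1 (GEF1; Aziz and Rey, 2019).** Let $S,T\subseteq\mathcal N$ with $|S|=|T|\ge1$, and let $\pi'$ partition $\pi_T$ among $S$. The triple $(S,T,\pi')$ is a *witness* against $\pi$ if, for every choice of sets $O_i\subseteq\pi_i^-\cup\pi_i'^+$ with $|O_i|\le1$,
$$u_i(\pi'_i\setminus O_i)\ge u_i(\pi_i\setminus O_i)\quad\text{for all }i\in S,$$
with at least one strict inequality. The allocation $\pi$ is *GEF1* if there is no witness.

Aziz and Rey also allow $O_i$ to contain an item of zero utility, which has the same effect as $O_i=\emptyset$.

**Definition 2 (Active GEF1).** An agent $i\in S\setminus T$ is *idle* if $u_i(o)=0$ for every $o\in\pi_i\cup\pi'_i$. An allocation is *a-GEF1* if every witness against it contains an idle agent.

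An idle agent has $v_i=0$ and never gains strictly. Thus a-GEF1 coincides with GEF1 when no $v_i$ is zero. It always rules out witnesses with $|S|=1$, witnesses with $S=T$, and witnesses in which everyone gains strictly.

**Definition 3 (Levelled allocation).** An allocation $\pi$ is *levelled* if the following hold.

- **(L1)** $u_i(o)=u(o)$ whenever $o\in\pi_i$.
- **(L2)** $v_i-u(c)\ge M$ whenever $c\in\pi_i^-$.
- **(L3)** If $M>0$, there is a set $L\subseteq\{o:u(o)>0\}$ such that
  - (a) $u(\pi_j\cap L)\le v_j$ for every agent $j$;
  - (b) $v_i+u_i(g)\ge d(g)$ for every agent $i$ and every item $g$ with $u_i(g)>0$.

Here $d(o)=v_j$ for $o\in\pi_j\cap L$, and $d(o)=M$ for $o\notin L$.

**Lemma 1.** *Every levelled allocation is a-GEF1. If $M\le0$, it is GEF1.*

*Proof.* Let $(S,T,\pi')$ be a witness. For $i\in S$, let $A_i=\pi'_i\setminus\pi_i$ be the items she acquires and $B_i=\pi_i\setminus\pi'_i$ those she gives up. If $i\notin T$, then $A_i=\pi'_i$ and $B_i=\pi_i$. Put
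$$s_i=\max\big(\{0\}\cup\{u_i(o):o\in A_i\}\cup\{-u_i(o):o\in B_i\}\big),\qquad t_i=v_i+s_i.$$
Let $O_i$ consist of an item attaining $s_i$, or be empty if $s_i=0$. Definition 1 gives
$$u_i(\pi'_i)\ge t_i,\quad\text{equivalently}\quad u_i(A_i)\ge u_i(B_i)+s_i, \tag{1}$$
for all $i\in S$, with at least one strict inequality.

Suppose first that $M\le0$. An agent $i\in S\setminus T$ with $v_i<M$ holds a chore and gives it up. By (L2), every $i\in S\setminus T$ therefore has $t_i\ge M$. Since $|S\setminus T|=|T\setminus S|$, we obtain the contradiction
$$\sum_{j\in T}v_j=u(\pi_T)\ge\sum_{i\in S}u_i(\pi'_i)>\sum_{i\in S\cap T}v_i+|S\setminus T|\,M\ge\sum_{j\in T}v_j .$$

Now let $M>0$, and suppose that no agent is idle. By (L3a), every $v_j$ is non-negative and $0<d(o)\le M$ for all $o$. Give item $o$ the price
$$p(o)=u(o)/d(o).$$
Then, for all items $o$ and agents $i,j$,
$$p(o)\ge u_i(o)/M\qquad\text{and}\qquad p(\pi_j)\le1. \tag{2}$$
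The first inequality holds because $d(o)=M$ whenever $u(o)\le0$. For the second, if $v_j=0$ then $\pi_j\cap L=\emptyset$ and $p(\pi_j)=0$. Otherwise $p(\pi_j)=u(\pi_j\cap L)/v_j+u(\pi_j\setminus L)/M\le1$, because $u(\pi_j\setminus L)\ge0$ by (L3a).

*Claim. We have $p(\pi'_i)\ge1$ for $i\in S\setminus T$, and $p(\pi'_i)\ge p(\pi_i)$ for $i\in S\cap T$. The inequality for $i$ is strict whenever (1) is.*

*Case 1: $s_i=0$.* Then $A_i$ contains no good for $i$ and $B_i$ contains no chore for $i$. So (1) is an equality, and $i$ values every item of $A_i\cup B_i$ at zero. As she is not idle, $i\in T$. Finally, $p(A_i)\ge0=p(B_i)$ by (2) and (L1).

*Case 2: $t_i\ge M$.* By (1) and (2),
$$p(\pi'_i)\ge u_i(\pi'_i)/M\ge t_i/M\ge1\ge p(\pi_i).$$

*Case 3: $s_i>0$ and $t_i<M$.* Every $o\in A_i$ satisfies $p(o)\ge u_i(o)/t_i$. Indeed, if $u_i(o)>0$ then $d(o)\le v_i+u_i(o)\le t_i$ by (L3b). Otherwise the bound follows from (2) and $0<t_i<M$. Hence
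$$p(A_i)\ge\frac{u(B_i)+s_i}{v_i+s_i},$$
strictly if (1) is strict. If $i\notin T$, the right-hand side equals $1$. If $i\in T$, we use
$$p(B_i\cap L)\le\frac{u(B_i\cap L)+s_i}{v_i+s_i},\qquad p(B_i\setminus L)\le\frac{u(B_i\setminus L)}{v_i+s_i}.$$
The first holds because its left-hand side is either $0$ or the fraction $u(B_i\cap L)/v_i$, which is at most $1$ by (L3a). The second holds because $t_i<M$, which by (L2) also means that $B_i$ contains no chore. Adding them gives $p(B_i)\le p(A_i)$. This proves the claim.

Summing over $S$ and using (2), we reach the contradiction
$$p(\pi_T)=\sum_{i\in S}p(\pi'_i)>\sum_{i\in S\cap T}p(\pi_i)+|T\setminus S|\ge p(\pi_T).\qquad\square$$

## 5 The Merge-Sequential Algorithm for Identical Utilities

In this section, all agents have the same utility function $u$. Without line 4, the following is the Egal-Sequential Algorithm of Aziz and Rey.

> **Algorithm 1: The Merge-Sequential Algorithm**
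>
> 1. Start with empty bundles.
> 2. For each item $o$, in non-increasing order of $|u(o)|$, perform lines 3 and 4.
> 3. Give $o$ to a worst-off agent if $u(o)\ge0$, and to a best-off agent otherwise.
> 4. While there are agents with $u(\pi_i)<0<u(\pi_j)$, move all of $\pi_i$ to $j$.

**Lemma 2.** *For identical utilities, Algorithm 1 returns a levelled EFX allocation in time $O(m\log m+mn)$.*

*Proof.* Each item creates at most one non-empty bundle and each merge removes one, so there are at most $m$ merges. After sorting, each assignment or merge takes time $O(n)$, with bundles stored as linked lists.

Call the interval between the lowest and the highest current utility the *range*. A merge replaces utilities $a<0<b$ by $0$ and $a+b$, so it never extends the range. Assigning $o$ does not extend the range if its length is at least $|u(o)|$. Otherwise, the new length is at most $|u(o)|$.

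Let $[\mu,M]$ be the final range, and call $o$ *small* if $|u(o)|<M-\mu$. The small items are processed in a final phase. In this phase the range has length at least $M-\mu$, since otherwise it would stay shorter than $M-\mu$ until the end. So the range can only shrink during the phase, and it always contains $[\mu,M]$. No two utilities have opposite signs when the phase begins, so no merge occurs during it.

Once an agent receives a small good $g$, her utility stays at most $\mu+u(g)<M$. Indeed, while she is below $M$ she is not best off, and so receives no chore. Whenever she receives $g$ or a later item, she is worst off, so she starts from at most $\mu$ and gains at most $u(g)$. Symmetrically, once an agent receives a small chore $c$, her utility stays at least $M+u(c)>\mu$. Therefore
$$v_j-u(g)\le\mu\quad(g\in\pi_j^+),\qquad v_j-u(c)\ge M\quad(c\in\pi_j^-) \tag{3}$$
for small items. For the other items, (3) follows from $\mu\le v_j\le M$. This gives EFX and (L2), while (L1) is automatic.

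For (L3), suppose $M>0$ and let $L$ be the set of small goods. All utilities are then non-negative during the final phase and at the end. From her first small good onwards an agent receives no chore, which gives (L3a). Finally, let $g\in\pi_j^+$. For every $i$ we have $v_i+u(g)\ge\mu+u(g)$. This is at least $v_j$ by (3), and at least $M$ if $g\notin L$. Hence (L3b) holds. $\square$

Lemmas 1 and 2 yield the first existence result.

**Theorem 1.** *For identical additive utilities over goods and chores, Algorithm 1 computes an a-GEF1 and EFX allocation in time $O(m\log m+mn)$. The allocation is GEF1 if no agent's utility is zero, or if no agent's utility is positive.*

## 6 The Ternary Transfer Algorithm

We now turn to ternary symmetric utilities. Dividing $u_i$ by $\alpha_i$ changes neither the witnesses nor the idle agents, so we assume $u_i(o)\in\{-1,0,1\}$. Let $a_i$ be the number of goods that $i$ holds.

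> **Algorithm 2: The Ternary Transfer Algorithm**
>
> 1. Give each item $o$ with $u(o)\ge0$ to an agent $i$ with $u_i(o)=u(o)$.
> 2. While there are $i,j$ and $g\in\pi_j$ with $u_i(g)=1$ and $a_j\ge a_i+2$, move $g$ to $i$.
> 3. Give the remaining items, one at a time, to a currently best-off agent.

**Lemma 3.** *For utilities in $\{-1,0,1\}$, Algorithm 2 returns a levelled allocation in polynomial time.*

*Proof.* Each transfer lowers the non-negative integer $\sum_i a_i^2\le m^2$, so the running time is polynomial. Condition (L1) holds by construction.

An agent $i$ who holds a chore was best off, with utility $v_i+1$, just before receiving her last one. No utility rises afterwards, so $v_i+1\ge M$. This is (L2).

Suppose $M>0$, so that $M\ge1$. Let $L$ consist of the goods held by agents who have no chore. For such an agent, $u(\pi_j\cap L)=v_j$. For any other agent, $u(\pi_j\cap L)=0\le M-1\le v_j$. This is (L3a).

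For (L3b), let $g\in\pi_j$ and $u_i(g)=1$. If $i$ holds a chore, then $v_i+1\ge M\ge d(g)$. Otherwise $v_i+1=a_i+1\ge a_j$, because line 2 has terminated. Moreover, $a_j=v_j$ if $g\in L$, and $a_j\ge v_j+1\ge M$ if $g\notin L$. In both cases $a_j\ge d(g)$. $\square$

Lemmas 1 and 3 yield the second existence result.

**Theorem 2.** *For ternary symmetric utilities, Algorithm 2 computes an a-GEF1 allocation in polynomial time. The allocation is GEF1 if no agent's utility is zero, or if no agent's utility is positive.*

The same fairness guarantee holds for the Ternary Flow Algorithm of Aziz and Rey. That algorithm assigns the items with $u(o)=1$ to agents who like them so as to minimize $\sum_i\sum_{k=1}^{a_i}n^k$, and treats the other items as we do. A transfer in line 2 would lower this cost by $n^{a_j}-n^{a_i+1}>0$. Each of its outputs is therefore a possible output of Algorithm 2.

## 7 Non-existence and failure of the printed statements

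We now justify the two corrections. The first example refutes the existence claims in Theorems 1 and 2 of Aziz and Rey.

**Example 1.** Take four agents and two goods, each worth $1$ to everyone. These utilities are both identical and ternary symmetric. In any allocation, some two agents hold nothing. Let them form $S$, let $T$ be the other two agents, and give both goods to one member of $S$. After any permitted removal, she has utility at least $1$ instead of $0$. Her idle partner stays at $0$. Hence no allocation is GEF1.

The second example shows that the Egal-Sequential Algorithm fails even when idle agents are excluded.

**Example 2.** Take eight agents with identical utilities, four goods worth $34$, five chores worth $-20$, and six goods worth $1$. However ties are broken, Algorithm 1 without line 4 returns the following bundles.

| Number of agents | Bundle | Utility |
|---|---|---|
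| 3 | $34,\,-20$ | $14$ |
| 1 | $34,\,-20,\,-20,\,1,\,1,\,1,\,1,\,1,\,1$ | $0$ |
| 4 | empty | $0$ |

Let $S$ be the agents with empty bundles and $T$ the others. Give two unit goods to each of three members of $S$. Give all remaining items, worth $136-100=36$, to the fourth. After each removes her best good, their utilities are $(1,1,1,2)$, against $(0,0,0,0)$. The allocation is therefore not a-GEF1.

This allocation is EFX, so it also refutes Lemma 2 of Aziz and Rey, which states that EFX implies GEF1 under identical utilities. Their Hall argument bounds what a subgroup receives by the net utility of the bundles from which it takes goods. That bound fails when someone else takes the chores of those bundles.

## 8 Conclusions

Once idle agents are excluded, both existence theorems of Aziz and Rey follow from one price argument. The allocations it needs are found by a greedy algorithm with merges for identical utilities, and by single transfers followed by a greedy step for ternary symmetric utilities.

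Example 1 shows that GEF1, as printed, cannot be guaranteed for additive utilities. The natural form of the general question of Aziz and Rey is thus whether a-GEF1 allocations always exist for additive goods and chores. We do not settle it.
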